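\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\loss}{\mathsf{loss}}
\newcommand{\move}{\mathsf{move}}
\newcommand{\stiff}{\mathsf{stiff}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{On the symmetry behind meaningless clusterings of sliding windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the sliding windows of a timeseries have many different optimal $k$-means clusterings, is an approximate symmetry to blame?
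The answer depends on how the number $d$ of dimensions explored by the optimal centroids compares with the window size $w$.
If $d\gg\sqrt{w}$, some cyclic permutation moves the centroids a long way at almost no cost.
For $d$ up to order $\sqrt{w}$, we construct timeseries for which no isometry does.
Our examples are as far from symmetric as possible, up to a constant factor.
\end{abstract}

\section{Introduction}

Keogh and Lin~\cite{KL} observed that repeated runs of $k$-means on the sliding windows of a timeseries can return very different centroids, and they called such clusterings \textit{meaningless}.
For one of their experiments, Alexeev, Luo, Mixon and Zhang~\cite{ALMZ} traced the problem to a symmetry: cyclically permuting the coordinates of the centroids barely changes their $k$-means value.
They then posed two questions.
Must a meaningless clustering of sliding windows come with an approximate symmetry?
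If so, must the symmetry be cyclic?

We answer both questions for optimal $k$-means clusterings, for every $k\geq2$.
Suppose the windows have size $w$ and the optimal centroids are spread over $d$ dimensions.
In Section~2, we show that $d\gg\sqrt w$ forces an approximate cyclic symmetry, and that progressively weaker ones are forced when $d\gg w^{1/3}$, $d\gg w^{1/4}$, and so on.
In Sections~3 and~4, we construct timeseries showing that all of these thresholds are sharp, even if arbitrary isometries count as symmetries.
Section~5 discusses what remains open.

Earlier theory for sliding windows describes the shape of the centroids or clusters~\cite{Ide,ALMZ}, and Mixon, Needham and Willey~\cite{MNW} recently obtained meaningful clusters in the experiment above by factoring out the cyclic symmetry.
For general data, Ben-David, von Luxburg and P\'al~\cite{BLP} showed that symmetry makes clustering unstable, and Ben-David, P\'al and Simon~\cite{BPS} showed that for finitely supported distributions, multiple optima suffice.
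These results do not say whether multiple optima force a symmetry when the data are sliding windows.
As in that literature, we study the \textit{idealized} $k$-means algorithm~\cite{vL}, which returns a global optimum.

We write $[p]:=\{0,\ldots,p-1\}$ and fix $k\geq2$.
The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $k$.
A timeseries $x$ has windows $x_0,\ldots,x_{n-1}\in\R^w$ with mean $\mu$, and we assume at least $k$ of them are distinct.
We call $x$ \textit{closed} if its first $w-1$ entries match its last $w-1$ entries, as happens after the zero padding in~\cite{ALMZ}.
A set $M=\{\mu_1,\ldots,\mu_k\}$ is \textit{optimal} if it minimizes $\cost(M):=\sum_s\dist(x_s,M)^2$.
Its points are then the means of their clusters $C_1,\ldots,C_k$, and the benefit of clustering is
\[
\gain:=\cost(\{\mu\})-\cost(M)=\sum_l|C_l|\|\mu_l-\mu\|^2.
\]

To quantify meaninglessness, consider the trace-one matrix
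\[
W(M):=\frac{1}{\gain}\sum_l|C_l|(\mu_l-\mu)(\mu_l-\mu)^\top.
\]
We call $x$ \textit{$d$-meaningless} if some random choice of optimal $M$ satisfies $\|\E W(M)\|_F^2\leq1/d$.
In words, the centered centroids from two independent runs have weighted mean squared cosine at most $1/d$.
For example, when $k=2$, it suffices to have $d$ optima that point in orthogonal directions.

To quantify symmetry, take an optimal $M$ and an isometry $g$ of $\R^w$, and put
\[
\loss(g):=\cost(gM)-\cost(M),\qquad
\move(g):=\sum_l|C_l|\dist(\mu_l,gM)^2.
\]
Then $0\leq\loss(g)\leq\move(g)$.
The explanation in~\cite{ALMZ} calls for a $g$ with appreciable $\move$ and negligible $\loss$.
Accordingly, we define the \textit{stiffness} of $M$ at resolution $\rho$ by
\[
\stiff_\rho(M):=\inf\Big\{\frac{\loss(g)}{\move(g)}:\move(g)\geq\rho\cdot\gain\Big\}.
\]

A lower bound on stiffness also rules out approximate symmetries of the windows that move $M$.
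Indeed, suppose $\sum_s\|gx_s-x_{\pi(s)}\|^2\leq\eta^2\gain$ for some permutation $\pi$.
The points $z_s:=g^{-1}x_{\pi(s)}$ have the same variance as the windows, so $\sum_s\|z_s-\mu\|^2\leq\sum_s\|x_s-\mu\|^2+\eta^2\gain$.
Assigning $z_s$ to the centroid of $x_s$ and applying Cauchy--Schwarz then gives $\loss(g)\leq(2\eta+\eta^2)\gain$.
It matters that the error is compared with $\gain$.
Compared with the total variance, a cyclic permutation by $j$ steps has error at most $4j/w$ for \textit{every} closed timeseries, meaningless or not.

\section{Very meaningless clusterings have cyclic symmetry}

Let $S$ denote the cyclic permutation $(Sv)(t):=v(t+1\bmod w)$.
Since $S^jx_s$ agrees with $x_{s+j}$ in all but $j$ coordinates, a centroid can only resist $S^j$ by placing energy near the edge of the window.
There is little room near the edge, and so many different centroids cannot all do this.

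\begin{theorem}
\label{thm.forced}
Let $x$ be closed and $d$-meaningless, as witnessed by a random optimal $M$.
Fix an integer $r\geq0$ and $\rho\in(0,c]$, and put $K:=\lceil w^{1/(r+2)}\rceil$.
With probability at least $1-C\rho^{-2}\sqrt{(r+1)K/d}$, there is a power $g$ of $S$ for which the following hold:
\begin{itemize}
\item[(a)] If $r=0$, then $\move(g)\geq c\cdot\gain$ and $\loss(g)\leq4\rho^2\cdot\gain$.
\item[(b)] If $r\geq1$, then $\move(g)\geq\rho\cdot\gain$ and $\loss(g)\leq C\rho^{1/r}\cdot\move(g)$.
\end{itemize}
\end{theorem}

If $d/\sqrt w\to\infty$, we may send $\rho\to0$ slowly in (a) to get $\move(g)\gtrsim\gain$ and $\loss(g)=o(\gain)$ with probability $1-o(1)$.

The proof uses two lemmas.
Since $x$ is closed, it extends to an $n$-periodic sequence, and $\mu$ is a constant vector.
We may therefore assume $\mu=0$ and $\gain=1$.
Write $W=W(M)$, and let $b(j):=\sum_{t<j}W_{tt}$ denote the energy in the first $j$ coordinates.

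\begin{lemma}
\label{lem.loss}
$\loss(S^j)\leq4b(j)$ for $0\leq j\leq w$.
\end{lemma}

\begin{proof}
Define $\mu_l(t):=\frac1{|C_l|}\sum_{s\in C_l}x(s+t)$ for all $t\in\mathbb{Z}$.
The shifted clusters $C_l+j\pmod n$ have means $\mu_l':=(\mu_l(j),\ldots,\mu_l(j+w-1))$.
Optimality gives $\sum_l|C_l|\|\mu_l'\|^2\leq\sum_l|C_l|\|\mu_l\|^2$, that is, $\sum_l|C_l|\sum_{t<j}\mu_l(w+t)^2\leq b(j)$.
Assigning $C_l+j$ to $S^j\mu_l$ and applying Cauchy--Schwarz, we get
\[
\loss(S^j)\leq2\sum_l|C_l|\big(\|\mu_l\|^2-\langle\mu_l',S^j\mu_l\rangle\big)
=2\sum_l|C_l|\sum_{t<j}\mu_l(t)\big(\mu_l(t)-\mu_l(w+t)\big)\leq4b(j).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem.move}
Put $q:=2\cdot k!$ and $A:=16kq^2$.
Given integers $1\leq J\leq J'\leq\min\{KJ,w\}$, there is a subspace $E$ of dimension at most $qK$, not depending on $x$ or $M$, whose orthogonal projection $P_E$ satisfies
\[
b(J')\leq\tr(P_EW)+A\max_{j\in[J]}\move(S^j).
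\]
\end{lemma}

\begin{proof}
Split $[J']$ into at most $K$ intervals with lengths in $[J,2J)$, and split each interval into residue classes modulo $q$.
Every nonempty cell $I$ has at least $J/(2q)$ elements.
Let $E$ be the span of the indicators of the cells.

Fix $v=\mu_l$ and put $\eta_l:=\max_{j\in[J]}\dist(v,S^jM)$.
If $1\leq j<2J/q$, then $kj<J$, and so each of $v,S^{-j}v,\ldots,S^{-kj}v$ is within $\eta_l$ of $M$.
Two of them are within $\eta_l$ of the same centroid, meaning $\|S^{pj}v-v\|\leq2\eta_l$ for some $1\leq p\leq k$.
Since $p$ divides $q$, it follows that $\|S^{qj}v-v\|\leq2q\eta_l$.
Thus,
\[
\sum_{t<J'}v(t)^2-\|P_Ev\|^2
=\sum_I\frac1{|I|}\sum_{\substack{t,t'\in I\\t<t'}}\big(v(t)-v(t')\big)^2
\leq\frac{2q}{J}\sum_{1\leq j<2J/q}\|S^{qj}v-v\|^2\leq16q^2\eta_l^2.
\]
Now multiply by $|C_l|$, use $|C_l|\eta_l^2\leq\max_{j\in[J]}\move(S^j)$, and sum over $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.forced}]
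Put $J_a:=\min\{K^{a+1},w\}$ and $b_a:=b(J_a)$ for $0\leq a\leq r+1$, so that $b_{r+1}=1$.
Let $E$ be spanned by the first $J_0$ coordinate vectors and the subspaces from Lemma~\ref{lem.move} for the pairs $(J_{a-1},J_a)$.
Then
\[
\E\tr(P_EW)\leq\|P_E\|_F\|\E W\|_F\leq\sqrt{q(r+2)K/d}.
\]
By Markov's inequality, $\tr(P_EW)\leq\rho^2$ with the claimed probability.
On this event, $b_0\leq\rho^2$.
Also, for each $a\geq1$ with $b_a\geq2\rho^2$, the two lemmas deliver a power $g$ of $S$ with
\[
\move(g)\geq\frac{b_a}{2A},\qquad\loss(g)\leq4b_{a-1}.
\]
For (a), take $a=1$.
For (b), put $\lambda:=(2A\rho)^{1/r}\leq1$, and take the largest $a\in\{1,\ldots,r+1\}$ with $b_{a-1}\leq\lambda b_a$.
One exists, since otherwise $b_0>\lambda^{r+1}\geq\lambda^{2r}>\rho^2$.
By maximality, $b_a\geq\lambda^r=2A\rho$.
Hence $\move(g)\geq\rho$ and $\loss(g)\leq8A\lambda\cdot\move(g)\leq16A^2\rho^{1/r}\move(g)$.
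\end{proof}

\section{Sliding windows can enforce hidden constraints}

For general data, meaninglessness without symmetry is easy to arrange.
Fix a large $L$, place $L^{2i}$ points at $L^{-i}e_i$ for each $i\in[w]$, and place a huge number of points at the origin.
One centroid stays near the origin, and the axes compete on equal terms for the others, each at its own scale.
In this section, we imitate this example with sliding windows.

If one centroid is at the origin, then a second centroid $y$ saves $h_y(z):=(2\langle y,z\rangle-\|y\|^2)_+$ on the window $z$.
Write $f_s$ for the windows of a sequence $f\in\R^{\mathbb Z}$.
We call $H\colon\R^w\to[0,\infty)$ \textit{realizable} if
\[
H(v)=\int(2\langle v,f_0\rangle-1)_+\,d\nu(f),
\]
where $\nu$ is a countable sum of finite shift-invariant measures, each carried by a uniformly bounded set of sequences.
Realizable functions form a convex cone.
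The corresponding \textit{savings} of $y\neq0$ are
\begin{equation}
\label{eq.inversion}
G(y):=\int h_y(f_0)\,d\nu(f)=\frac{H(v)}{\|v\|^2},\qquad v:=\frac{y}{\|y\|^2}.
\end{equation}
The following result says that any realizable function whose savings have a single peak can play the role of an axis.

\begin{theorem}
\label{thm.assemble}
Suppose $D\geq k$, $\kappa\in(0,1]$, $\eps\in(0,c\kappa]$ and $\Delta\leq10^{-4}$.
For each $i\in[D]$, let $U_i$ be a nonempty subset of $\{y:0.9\leq\|y\|\leq1.1\}$ of diameter at most $\sqrt\Delta$, and suppose the savings $G_i$ of some realizable function $H_i$ satisfy
\[
\sup_yG_i(y)\geq1-\eps,\qquad G_i(y)\leq1+\eps-\kappa\min\{1,\dist(y,U_i)^2\}\quad\text{for all }y.
\]
Put $\chi_{ij}:=\sup\{|\langle u,u'\rangle|:u\in U_i,\,u'\in U_j\}$.
Then there is a closed timeseries for which the following hold:
\begin{itemize}
\item[(a)] Some random optimal $M$ satisfies $\|\E W(M)\|_F^2\lesssim\eps/\kappa+D^{-2}\sum_{i,j}\chi_{ij}^2$.
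\item[(b)] Every optimal $M$ and isometry $g$ satisfy $\move(g)\lesssim\loss(g)/\kappa+(\eps/\kappa+\Delta)\cdot\gain$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\nu_i$ be the measure behind $H_i$.
For a finite set $Y$, put $h_Y:=\max_{y\in Y}h_y$ (with $h_\emptyset:=0$) and $G_i(Y):=\int h_Y(f_0)\,d\nu_i$.
This is subadditive in $Y$.

\medskip\noindent\textit{Two centroids on one peak are wasteful.}
We claim that
\begin{equation}
\label{eq.two}
G_i(\{y,y'\})\leq2-c\kappa.
\end{equation}
If either point is at least $0.01$ from $U_i$, this follows from subadditivity.
Otherwise $\|y-y'\|\leq0.03$, and we may assume $0.89\leq\|y\|\leq\|y'\|$.
Then
\[
h_{\{y,y'\}}(z)\leq\big(2\langle y,z\rangle-0.9\|y\|^2\big)_++\big(2\langle y'-y,z\rangle-0.1\|y\|^2\big)_+.
\]
For $\beta>0$, we have $\int(2\langle v,f_0\rangle-\beta)_+\,d\nu_i=\beta H_i(v/\beta)\leq(1+\eps)\|v\|^2/\beta$, and so $G_i(\{y,y'\})\leq3/2$.

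\medskip\noindent\textit{Finite patterns.}
There are a finitely supported sequence $f^i$ and an integer $N_i$ such that $\tilde G_i(Y):=\frac1{N_i}\sum_{s\in\mathbb Z}h_Y(f^i_s)$ satisfies
\[
\tilde G_i(Y)\leq G_i(Y)+\eps\quad\text{for all }Y,\qquad\gamma_i:=\max_y\tilde G_i(\{y\})\geq1-2\eps.
\]
To see this, keep finitely many summands of $\nu_i$, enough to lose less than $\eps/2$ from $\sup G_i$.
All windows now lie in a ball of some radius $R$, on which every $h_Y$ is $4R$-Lipschitz and at most $R^2$.
By shift invariance, replacing $h_Y(f_0)$ with $\frac1T\sum_{s\in\mathbb Z}h_Y((f1_{[T]})_s)$ changes the integral by an amount that vanishes as $T\to\infty$, uniformly in $Y$.
Next, approximate the distribution of $f1_{[T]}$ by finitely many atoms with rational weights.
Finally, clear denominators and concatenate the atoms with multiplicity, separated by $w$ zeros.

\medskip\noindent\textit{The timeseries.}
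Given a large integer $L$ and $\tau\in[1-\eps,1+\eps]^D$, put $\ell_i:=L^{-i}\sqrt{\tau_i/(\gamma_iN_i)}$.
Concatenate $L^{2i}$ copies of $\ell_if^i$ for each $i\in[D]$, separated by $w$ zeros.
Pad both ends with at least $w$ zeros, and with enough that $n\geq L\max\{n',L^{2D}\}$, where $n'$ counts the nonzero windows.
Below, $o(1)$ refers to $L\to\infty$, uniformly in $\tau$ and in the centroids.
Note that $V:=\sum_s\|x_s\|^2$ stays bounded, and so $n\|\mu\|^2\leq n'V/n=o(1)$.

Given any $k$-point set $M'$, let $y_*$ be a shortest point, and put $X:=n\|y_*\|^2$.
Let $Y_i$ consist of the other points of $M'$ with norm in $[L^{-i-1/2},L^{-i+1/2})$.
Replacing $y_*$ with $0$ saves $\|y_*\|^2$ on each zero window, and it changes the cost of any other window by at most $2\|x_s\|\|y_*\|+\|y_*\|^2$.
Also, $\tilde G_i(\{y\})\to0$ as $\|y\|$ tends to $0$ or $\infty$.
Therefore,
\begin{equation}
\label{eq.cost}
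\cost(M')=V+X-\sum_{i\in[D]}\frac{\tau_i}{\gamma_i}\tilde G_i(Y_i/\ell_i)+o(1)\cdot(1+X).
\end{equation}
Call $M'$ \textit{spread} if $I(M'):=\{i:Y_i\neq\emptyset\}$ has $k-1$ elements.
In this case, write $Y_i=\{y_i\}$ and put $Z:=\sum_{i\in I(M')}\min\{1,\dist(y_i/\ell_i,U_i)^2\}$.
Otherwise, put $Z:=1$.
By \eqref{eq.two}, \eqref{eq.cost} and the hypothesis on $G_i$, the minimum cost is $V-(k-1)+O(\eps)$, and
\begin{equation}
\label{eq.growth}
\cost(M')-\min\cost\geq X/2+c\kappa Z-C\eps.
\end{equation}
In particular, $\gain\asymp1$, and every optimal $M$ is spread with $Z\lesssim\eps/\kappa$.
It also has $X=o(1)$, since replacing its shortest point with $0$ cannot help.
Denote its centroids by $\mu_*$ and $\mu_i$ for $i\in I(M)$.
Since $n\geq L^{2D+1}$, both $\|\mu\|$ and $\|\mu_*\|$ are $o(\ell_i)$ for every $i$.
Since $\|\mu_i\|\asymp\ell_i$, it follows that $|C_i|\leq\gain/\|\mu_i-\mu\|^2\lesssim\ell_i^{-2}$.

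\medskip\noindent\textit{Proof of (b).}
Take $M'=gM$.
By \eqref{eq.growth}, it suffices to show
\[
\move(g)\lesssim X+Z+\eps/\kappa+\Delta.
\]
The centroid $\mu_*$ contributes at most $n\|\mu_*-y_*\|^2\leq2X+o(1)$.
Each $\mu_i$ contributes at most $|C_i|\|\mu_i-y_*\|^2\lesssim1+X$, which settles the case $X+Z\geq1$.
Otherwise, $M'$ is spread and $\|y_*\|=o(\ell_i)$ for every $i$.
Every distance between two points of $M$ is comparable to $\ell_i$ for some $i\in I(M)$, and $g$ preserves distances.
Hence $I(M')\subseteq I(M)$, and these sets are equal since they have the same size.
Then $\mu_i$ contributes at most $|C_i|\|\mu_i-y_i\|^2\lesssim\eps/\kappa+\Delta+Z$.

\medskip\noindent\textit{Proof of (a).}
Fix a large $L$.
We tune $\tau$ to create exact ties.
Let $\Pi(\tau)$ be the convex hull of the indicator vectors of $I(M)$ over all optimal $M$.
Limits of optimal sets are optimal and $\|\mu_i\|\asymp\ell_i$, so $\Pi$ has a closed graph.
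Kakutani's theorem~\cite{Kak} states that a set-valued self-map of a compact convex set in Euclidean space with closed graph and nonempty convex values has a fixed point.
Apply it on $[1-\eps,1+\eps]^D\times[0,1]^D$ to
\[
(\tau,p)\mapsto\Big(\operatorname*{arg\,min}_{\tau'}\sum_i\tau_i'\big(p_i-\tfrac{k-1}{D}\big)\Big)\times\Pi(\tau).
\]
At a fixed point, $\sum_ip_i=k-1$.
Suppose $p_i>\frac{k-1}D>p_j$.
Then $\tau_i=1-\eps$ and $\tau_j=1+\eps$, and some optimal $M$ has $i\in I(M)$ and $j\notin I(M)$.
By \eqref{eq.cost}, replacing $\mu_i$ with $\ell_j$ times a maximizer of $\tilde G_j$ saves at least $2\eps-o(1)$, a contradiction.
Thus $p$ is constant, meaning some random optimal $M$ has $\mathbb P\{i\in I(M)\}=\frac{k-1}D$ for every $i$.

The centroid $\mu_*$ contributes $o(1)$ to $W(M)$, while $(\mu_i-\mu)/\ell_i$ is within $O(\sqrt{\eps/\kappa})$ of $U_i$.
For an independent copy $M'$ of $M$, we therefore have
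\[
\tr\big(W(M)W(M')\big)\lesssim\eps/\kappa+\sum_{i\in I(M)}\sum_{j\in I(M')}\chi_{ij}^2.
\]
Taking expectations gives (a).
\end{proof}

To use Theorem~\ref{thm.assemble}, we need a supply of realizable functions.
Write $\hat v(\omega):=\sum_tv(t)e^{-\ii\omega t}$.
Shifting a sequence multiplies its Fourier coefficients at $\omega$, $\xi$ and $\omega+\xi$ by an element of the torus
\[
\mathcal O:=\{(\alpha,\beta,\alpha\beta):|\alpha|=|\beta|=1\}\subseteq\mathbb C^3.
\]
Membership in $\mathcal O$ is therefore a shift-invariant test that is sensitive to phases.
This is the principle behind the bispectrum~\cite{BBMZS}.
We combine it with the Fourier method of Barron~\cite{Bar} and Breiman~\cite{Bre} for writing smooth functions as superpositions of ridge functions.

\begin{lemma}
\label{lem.realizable}
There are an absolute constant $A_0$ and a function $\psi(z)\asymp\dist(z,\mathcal O\cup\{0\})^2$ on $\mathbb C^3$ such that the following functions of $v$ are realizable:
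\begin{itemize}
\item[(a)] $\E\big[A_0\|T(v)\|^2-\psi(T(v))\big]$, where $T(v)=\big(\alpha_1\hat v(\omega),\alpha_2\hat v(\xi),\alpha_3\hat v(\omega+\xi)\big)$ for any random $(\omega,\xi,\alpha)\in\R^2\times\mathbb C^3$ with $\alpha$ bounded;
\item[(b)] every positive semidefinite Toeplitz quadratic form.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\psi$ interpolate between $\dist(z,\mathcal O)^2$ near $\mathcal O$ and $\|z\|^2$ elsewhere, using a smooth cutoff that depends on $\dist(z,\mathcal O)$ and is supported in a small tubular neighborhood of $\mathcal O$.
Then $\psi$ is invariant under coordinatewise multiplication by $\mathcal O$.
Also, $\psi(z)-\|z\|^2$ is smooth, compactly supported, and zero near the origin.
Identify $\mathbb C^3$ with $\R^6$.
By Fourier inversion,
\[
\psi(z)-\|z\|^2=\int F_\eta(\langle\eta,z\rangle)\,\sigma(\eta)\,d\eta,\qquad F_\eta(s):=\cos(s+\beta_\eta)-\cos\beta_\eta+s\sin\beta_\eta,
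\]
for some phases $\beta_\eta$ and a rapidly decaying $\sigma\geq0$.
For large $A_0$, it follows that $A_0\|z\|^2-\psi(z)$ is a positive semidefinite quadratic form plus $\int(\frac12\langle\eta,z\rangle^2-F_\eta(\langle\eta,z\rangle))\sigma(\eta)\,d\eta$.
This is a nonnegative superposition of functions $F(\langle\eta,z\rangle)$ with $F''\geq0$ and $F(0)=F'(0)=0$, each of which satisfies
\[
F(s)=\int_0^\infty\big(F''(t)(s-t)_++F''(-t)(-s-t)_+\big)\,dt.
\]
Hence $A_0\|z\|^2-\psi(z)=\int(2\langle z,p\rangle-1)_+\,d\pi(p)$ for some measure $\pi$ on $\mathbb C^3\setminus\{0\}$.
By averaging, we may take $\pi$ to be $\mathcal O$-invariant.
Since the integral is finite for every $z$, the measure $\pi$ is finite on each dyadic shell.

Let $\nu$ be the image of the product of $\pi$ and the law of $(\omega,\xi,\alpha)$ under
\[
f(t):=\operatorname{Re}\big(\bar p_1\alpha_1e^{-\ii\omega t}+\bar p_2\alpha_2e^{-\ii\xi t}+\bar p_3\alpha_3e^{-\ii(\omega+\xi)t}\big).
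\]
Then $\langle v,f_0\rangle=\langle T(v),p\rangle$.
Shifting $f$ multiplies $p$ by an element of $\mathcal O$, so each shell contributes a finite shift-invariant measure on uniformly bounded sequences.
This proves (a).
For (b), the Carath\'eodory--Toeplitz theorem~\cite{GS} states that such a form equals $\int|\hat v(\omega)|^2$ against a finite positive measure.
Now repeat the argument with $|z_1|^2$ in place of $A_0\|z\|^2-\psi(z)$.
\end{proof}

\section{Meaningless clusterings need not have any symmetry}

We can now state our main result.

\begin{theorem}
\label{thm.main}
Given integers $r,d\geq1$, a resolution $\rho\in(0,1]$, and a window size
\[
w\geq(Crd/\rho^2)^{r+1},
\]
there is a closed $d$-meaningless timeseries for which every optimal $M$ satisfies $\stiff_\rho(M)\geq c\rho^{1/r}$.
\end{theorem}

Comparing with Theorem~\ref{thm.forced} as $w\to\infty$ shows that both results are sharp in three senses.
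\begin{itemize}
\item Fix $\rho$ and take $r=1$.
We get examples with $d\asymp\rho^2\sqrt w$ in which every isometry with $\move(g)\geq\rho\cdot\gain$ loses a fixed fraction of $\gain$.
By Theorem~\ref{thm.forced}(a), this is impossible once $d/\sqrt w\to\infty$.
\item Fix a small $\rho$, and take $d=\lfloor w^\alpha\rfloor$ with $\frac1{r+2}<\alpha<\frac1{r+1}$.
Then the largest stiffness that all optima of a closed $d$-meaningless timeseries can have is $\asymp\rho^{1/r}$.
\item Let $d\to\infty$ and let the resolution shrink, say $\rho=d^{-1/10}$.
If $\log d\leq c\sqrt{\log w}$, then Theorem~\ref{thm.main} with $r=\lceil\log d\rceil$ gives stiffness $\asymp1$.
If $\log d/\sqrt{\log w}\to\infty$, then Theorem~\ref{thm.forced}(b) with $r=\lceil4\log w/\log d\rceil$ forces some optimum to have stiffness $o(1)$.
\end{itemize}

Our centroids are sums of $r+1$ damped sinusoids, or \textit{layers}, attached to the edges of the window.
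Each layer is longer, slower and heavier than the previous one.
A Toeplitz form holds every envelope against the edges, and a bispectrum test locks the phase of each layer to the envelope of the previous one.
Only the phase of the lightest layer remains free.

Let $B$ be a large integer depending only on $k$.
Until the last line of the proof, constants do not depend on $B$.
Put
\[
\Gamma:=\max\{2,(B/\rho)^{1/r}\},\qquad D:=Bd,\qquad K:=B^3rd/\rho^2,\qquad\delta:=r/K.
\]
We may assume $w\geq10BK^{r+1}$.
Given $10\leq J\leq w/B$ and $\theta\in\R$, define $\varphi^\pm\in\mathbb C^w$ by
\[
\varphi^\pm(t):=N^{-1}e^{\ii\theta t}\big(e^{-t/J}\pm e^{-(w-1-t)/J}\big),
\]
where $N\asymp\sqrt J$ makes $\varphi:=\varphi^+$ a unit vector.
We use the inner product $\langle v,\varphi\rangle=\sum_tv(t)\overline{\varphi(t)}$.

\begin{lemma}
\label{lem.damped}
The following hold:
\begin{itemize}
\item[(a)] $\langle\varphi^+,\varphi^-\rangle=0$, and $|\langle v,\varphi^+\rangle|^2-|\langle v,\varphi^-\rangle|^2$ is a Toeplitz form in $v\in\R^w$.
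\item[(b)] For $0<|\xi|\leq\pi$, we have $|\hat\varphi(\theta+\xi)|\lesssim1/(\sqrt J|\xi|)$.
Also, $\varphi^\pm$ has inner product $O(1/(\sqrt{JJ'}|\xi|))$ with either vector having parameters $(J',\theta+\xi)$.
\item[(c)] In every subinterval of $[\theta-4/J,\theta+4/J]$ of length $2/J$, the inequality $|\hat\varphi|\geq c\sqrt J$ holds on at least $9/10$ of the length.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), one envelope is symmetric and the other is antisymmetric, and
\[
\varphi^+(t)\overline{\varphi^+(t')}-\varphi^-(t)\overline{\varphi^-(t')}=4N^{-2}e^{-(w-1)/J}e^{\ii\theta(t-t')}\cosh\tfrac{t-t'}J.
\]
For (b), sum by parts, noting that both envelopes have supremum and total variation $O(J^{-1/2})$.
For (c), consider the geometric sum $p(\xi):=\sum_{t\in[w]}e^{-t/J-\ii\xi t}$.
When $|\xi|\leq4/J$, we have $|p(\xi)|\gtrsim J$ and $|p'(\xi)|\lesssim J^2$.
Furthermore,
\[
|\hat\varphi(\theta+\xi)|=2N^{-1}|p(\xi)|\cdot\big|\cos\big(\tfrac{w-1}2\xi+\arg p(\xi)\big)\big|.
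\]
The angle has derivative $(1+O(1/B))w/2$, so it sweeps at least $B/2$ radians over the subinterval at nearly constant speed.
For large $B$, the cosine has modulus at least $1/10$ on $9/10$ of the subinterval.
\end{proof}

Now fix $i\in[D]$.
For $0\leq a\leq r$, let $\varphi_a^\pm$ have parameters
\[
J_a:=10K^{a+1},\qquad\theta_a:=(1+i/D)K/J_a,
\]
and let $\Omega_a:=[\theta_a-4/J_a,\theta_a+4/J_a]$.
These bands are disjoint subsets of $(0,1)$.
Choose weights with $\lambda_a=\Gamma\lambda_{a-1}$ and $2\sum_a\lambda_a=1$.
For $\zeta\in\mathbb C^{r+1}$, put
\[
u(\zeta):=2\operatorname{Re}\sum_a\sqrt{\lambda_a}\,\zeta_a\varphi_a,\qquad
\|\zeta\|_\lambda^2:=2\sum_a\lambda_a|\zeta_a|^2,\qquad
\zeta^{(a)}:=(\zeta_{a-1},\zeta_a,\zeta_{a-1}).
\]
By Lemma~\ref{lem.damped}, the vectors $\varphi_a^\pm$ and their conjugates have pairwise inner products $O(1/K)$.
Their Gram matrix is therefore within $O(\delta)$ of its diagonal in operator norm.
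In particular, $\|u(\zeta)\|^2=(1+O(\delta))\|\zeta\|_\lambda^2$.

For $1\leq a\leq r$, draw $\omega$ uniformly within $1/J_{a-1}$ of $\theta_{a-1}$, and independently draw $\xi$ uniformly within $1/J_a$ of $\theta_a$.
Since $0<\xi\leq3/J_{a-1}$, we have $\omega+\xi\in\Omega_{a-1}$.
Condition on the inequality in Lemma~\ref{lem.damped}(c) holding for $\hat\varphi_{a-1}(\omega)$, $\hat\varphi_a(\xi)$ and $\hat\varphi_{a-1}(\omega+\xi)$, an event of probability at least $7/10$.
Define the random test
\[
T_a(v):=\bigg(\frac{\hat v(\omega)}{\sqrt{\lambda_{a-1}}\,\hat\varphi_{a-1}(\omega)},\ \frac{\hat v(\xi)}{\sqrt{\lambda_a}\,\hat\varphi_a(\xi)},\ \frac{\hat v(\omega+\xi)}{\sqrt{\lambda_{a-1}}\,\hat\varphi_{a-1}(\omega+\xi)}\bigg).
\]

\begin{lemma}
\label{lem.tests}
For all $v\in\R^w$ and $\zeta\in\mathbb C^{r+1}$,
\[
\sum_{a=1}^r\lambda_{a-1}\E\|T_a(v)-\zeta^{(a)}\|^2\lesssim\|v-u(\zeta)\|^2+\delta\|\zeta\|_\lambda^2.
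\]
\end{lemma}

\begin{proof}
Each random frequency that lands in $\Omega_b$ has density $O(J_b)$, and $|\hat\varphi_b|^2\gtrsim J_b$ at that frequency.
By Parseval, the left-hand side is thus at most a constant times
\[
\sum_b\int_{\Omega_b}\big|\hat v-\sqrt{\lambda_b}\zeta_b\hat\varphi_b\big|^2
\lesssim\|v-u(\zeta)\|^2+\sum_b\int_{\Omega_b}\big|\widehat{u(\zeta)}-\sqrt{\lambda_b}\zeta_b\hat\varphi_b\big|^2.
\]
By Cauchy--Schwarz, the last integrand is at most $\|\zeta\|_\lambda^2$ times the sum of the squared moduli of the transforms of all $\varphi_a$ and $\overline{\varphi_a}$ other than $\varphi_b$.
The bands other than $\Omega_a$ are at least $\theta_a/2$ from $\theta_a$, and all bands are at least that far from $-\theta_a$.
By Lemma~\ref{lem.damped}(b), each of the $2(r+1)$ vectors contributes a total integral of $O(1/(J_a\theta_a))=O(1/K)$.
\end{proof}

We combine our constraints into the penalty
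\[
P(v):=Q(v)+\sum_{a=1}^r\lambda_{a-1}\E\psi(T_a(v)),\qquad
Q(v):=\|v\|^2-2\sum_{a=0}^r\big(|\langle v,\varphi_a^+\rangle|^2-|\langle v,\varphi_a^-\rangle|^2\big).
\]
It is small only near the origin and the circle $\mathcal U:=\{u(z,1,\ldots,1):|z|=1\}$.

\begin{lemma}
\label{lem.penalty}
The following hold:
\begin{itemize}
\item[(a)] $H(v):=\|v\|^2-P(v)/A_1$ is realizable for some absolute constant $A_1$.
\item[(b)] $P(u(1,\ldots,1))\lesssim\delta$.
\item[(c)] $\dist(v,\mathcal U\cup\{0\})^2\lesssim\Gamma\big(P(v)+C\delta\|v\|^2\big)$ for every $v\in\R^w$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), write
\[
A_1H(v)=\Big(A_1\|v\|^2-Q(v)-A_0\sum_a\lambda_{a-1}\E\|T_a(v)\|^2\Big)+\sum_a\lambda_{a-1}\E\big[A_0\|T_a(v)\|^2-\psi(T_a(v))\big].
\]
The first term is a Toeplitz form by Lemma~\ref{lem.damped}(a).
It is positive semidefinite for large $A_1$ by the Gram estimate and Lemma~\ref{lem.tests} with $\zeta=0$.
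Now apply Lemma~\ref{lem.realizable}.

For (b), the Gram estimate gives $Q(u(1,\ldots,1))=O(\delta)$.
Since $\psi(z)\lesssim\|z-(1,1,1)\|^2$, Lemma~\ref{lem.tests} handles the remaining terms.

For (c), put $\zeta_a:=\langle v,\varphi_a\rangle/\sqrt{\lambda_a}$.
Then $\langle v,u(\zeta)\rangle=\|\zeta\|_\lambda^2\lesssim\|v\|^2$, and so
\[
\|v-u(\zeta)\|^2=\|v\|^2-\|\zeta\|_\lambda^2+O(\delta)\|v\|^2\leq Q(v)+O(\delta)\|v\|^2.
\]
For large $C$, the quantity $P_+:=P(v)+C\delta\|v\|^2$ therefore dominates each of $\|v-u(\zeta)\|^2$, $\delta\|v\|^2$ and $\sum_a\lambda_{a-1}\E\psi(T_a(v))$.
Put $\eta_a:=\dist(\zeta^{(a)},\mathcal O\cup\{0\})$.
By Lemma~\ref{lem.tests} and the triangle inequality,
\[
\sum_{a=1}^r\lambda_a\eta_a^2=\Gamma\sum_{a=1}^r\lambda_{a-1}\eta_a^2\lesssim\Gamma P_+.
\]
If $\zeta^{(a)}$ is within $\eta_a$ of $(\alpha,\beta,\alpha\beta)\in\mathcal O$, then its first and last coordinates force $|\beta-1|\leq2\eta_a$.
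Otherwise, it is within $\eta_a$ of $0$.
Either way, there is $s_a\in\{0,1\}$ with
\[
|\zeta_a-s_a|\leq3\eta_a,\qquad\big||\zeta_{a-1}|-s_a\big|\leq\eta_a.
\]
Choose $|z|=1$ with $\zeta_0=|\zeta_0|z$, and put $\zeta^*:=s_r(z,1,\ldots,1)$.
Then
\[
|\zeta_0-\zeta_0^*|\leq\eta_1+|s_1-s_r|,\qquad|\zeta_a-\zeta_a^*|\leq3\eta_a+|s_a-s_r|\quad(a\geq1).
\]
If some $s_b$ differs from $s_r$, take the largest such $b$.
Comparing $s_b$ and $s_{b+1}$ with $|\zeta_b|$ gives $1\leq3\eta_b+\eta_{b+1}$, and so
\[
\sum_{a\leq b}\lambda_a\leq2\lambda_b\lesssim\lambda_b\eta_b^2+\lambda_{b+1}\eta_{b+1}^2.
\]
In every case, $\|\zeta-\zeta^*\|_\lambda^2\lesssim\Gamma P_+$.
Hence $\|v-u(\zeta^*)\|^2\lesssim\Gamma P_+$, and $u(\zeta^*)\in\mathcal U\cup\{0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
For each $i\in[D]$, let $G_i$ denote the savings of the function $H$ above, and put $U_i:=\{u/\|u\|^2:u\in\mathcal U\}$.
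The points of $U_i$ have norm $1+O(\delta)$, and its squared diameter is $O(\lambda_0)=O(\Gamma^{-r})$.
For $v=y/\|y\|^2$, equation \eqref{eq.inversion} and a direct expansion give
\[
G_i(y)=1-\frac{P(v)}{A_1\|v\|^2},\qquad\Big\|y-\frac u{\|u\|^2}\Big\|=\frac{\|v-u\|}{\|v\|\|u\|}.
\]
By Lemma~\ref{lem.penalty}, the hypotheses of Theorem~\ref{thm.assemble} hold with $\eps\asymp\delta$, $\kappa\asymp1/\Gamma$ and $\Delta\lesssim\rho/B$.
Here we use $\Gamma\leq B/\rho$, which gives $\eps/\kappa\lesssim\rho/(B^2d)$.

Next, take $i\neq j$.
By Lemma~\ref{lem.damped}(b), the two versions of $\varphi_a$ have inner product $O(D/(K|i-j|))$, as do their conjugates, while all other pairs have inner product $O(1/K)$.
Since $K\geq D$ and $\sum_a\sqrt{\lambda_a}\lesssim1$, we get $\chi_{ij}\lesssim1/|i-j|$, and so $\sum_{i,j}\chi_{ij}^2\lesssim D$.
Theorem~\ref{thm.assemble} now gives a closed timeseries with
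\[
\|\E W(M)\|_F^2\lesssim\frac1{Bd},\qquad\move(g)\lesssim\Gamma\cdot\loss(g)+\frac\rho B\cdot\gain.
\]
For large $B$, this timeseries is $d$-meaningless, and $\move(g)\geq\rho\cdot\gain$ implies $\loss(g)\gtrsim\move(g)/\Gamma$.
Since $\Gamma\leq B\rho^{-1/r}$, we are done.
\end{proof}

\section{Discussion}

We have determined when meaningless clusterings of sliding windows must come with an approximate symmetry, and we found that cyclic permutations already achieve the sharp thresholds.
Two limitations suggest further work.

First, our results concern global optima, whereas the experiments in~\cite{KL} use Lloyd's algorithm with a random initialization.
Each of our tied optima is a fixed point of that algorithm, but we have not estimated its basin of attraction, and there may be many other local optima.
Is $\sqrt w$ also the threshold for the output of Lloyd's algorithm?

Second, our timeseries are very long, and one cluster contains nearly all of the windows.
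Some imbalance is the price of defeating every isometry: when $k=2$, any two optima with the same cluster sizes differ by an isometry that fixes $\mu$.
If one only asks to defeat cyclic permutations, can the examples have balanced clusters and length polynomial in $w$?

\end{document}
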